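\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\He}{\mathrm{He}}

\title{\bf Poisson statistics for the eigenvalues\\ of a large random tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the local statistics of the eigenvalues of a random real totally symmetric tensor in a large number of dimensions, on the exponentially small scale of their spacing. For the Gaussian rotationally invariant ensemble of any fixed rank at least three, the statistics is Poisson once the trivial symmetries of the spectrum are factored out. This holds for real eigenvalues away from the edges of their range, and for complex eigenvalues at distance at least one from the real axis. In the same regions, the number of eigenvalues in any set concentrates as soon as its mean diverges. The eigenvalue of largest modulus is complex and exponentially large, and its modulus follows a Fr\'echet law. For sufficiently high rank, the Poisson law near a randomly chosen point of the complex spectrum is universal: it persists when the normalized Gaussian components are replaced by i.i.d.\ sub-Gaussian ones, including random signs.
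\end{abstract}

\section{Introduction}

The purpose of this article is to find what replaces Wigner--Dyson statistics when a random matrix is replaced by a random tensor.

Much of the reach of random matrix theory comes from its local laws \cite{mehta}. Neighboring eigenvalues repel, in a manner that does not depend on the distribution of the entries \cite{TV}. These laws were first extracted from the joint density of the eigenvalues, which is available because a matrix can be diagonalized.

A tensor in $N$ dimensions has eigenvalues too \cite{Qi}, but exponentially many of them \cite{CS}, and it cannot be diagonalized. Evnin \cite{evnin} called for a statistical theory of these eigenvalues, and explained why their joint distribution is not accessible along the matrix route. He estimated the largest eigenvalue through melonic diagrams, argued from large $N$ factorization that it concentrates, and asked whether the Gaussian assumption can be dropped.

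Most of what is known concerns averages. Mean densities of real and complex eigenvalues in various Gaussian ensembles are studied in \cite{ABC,breiding,BB,KK,MS}, and joint distributions of eigenvectors are treated by field theory methods in \cite{sasakura}.\footnote{The generalized Wigner law of \cite{gurau,bonnin} is defined through tensor invariants and is not the distribution of the eigenvalues considered here. Closer in spirit to our question is the local random energy model conjecture \cite{BM,BK}. It concerns the values of a random Hamiltonian on a fixed set of configurations, whereas eigenvectors themselves depend on the disorder.} The closest rigorous results come from spin glass theory, where real eigenvalues appear as critical values of the spherical $p$-spin model. Subag and Zeitouni proved that the few largest real eigenvalues form a Poisson process \cite{SZ1}. Concentration of the number of real eigenvalues above a given level is due to Subag \cite{subag} in the outer part of the spectrum, and to Subag and Zeitouni \cite{SZ2} in the rest of it, for rank at least 32.

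We shall show that in the Gaussian ensemble of any rank at least 3 the eigenvalues are locally Poisson, both in the interior of the real spectrum and in the complex plane away from the real axis. Concentration holds there down to the scale of the spacing, and the restriction to rank 32 disappears. For high rank and at a random location, we shall also prove the complex Poisson law for non-Gaussian components. It is perhaps unexpected that polynomially many coin tosses suffice to randomize a spectrum on an exponentially small scale.

The Gaussian result rests on a large $N$ factorization at the level of individual eigenvectors. The obstacle is a product of determinants of weakly correlated random matrices. We remove the correlations with the Gaussian H\"older inequalities of \cite{CDP}, which require only polynomial control of each determinant. In the non-Gaussian case we combine three ideas borrowed from random matrix theory: Lindeberg replacement \cite{TV}, extrapolation by Markov's polynomial inequality \cite{CGTV}, and the classification of vectors by their arithmetic structure \cite{RV}.

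\section{The spectrum of a large tensor}

Fix $q\ge2$ and put $p=q+1$. Equip the real symmetric tensors of rank $p$ in $N$ dimensions with the norm $\|C\|^2=\sum C_{i_1\cdots i_p}^2$. Let $e_I$, indexed by multisets $I$ of $p$ indices, be the orthonormal coordinate basis. We consider
\begin{equation}\label{ens}
C=\sum_I\eta_I\,e_I,\qquad \eta_I\ \text{i.i.d.},\quad \E\eta_I=0,\quad \E\eta_I^2=1 .
\end{equation}
Normal $\eta_I$ give the Gaussian ensemble of \cite{evnin}. As there, eigenvalues are the E-eigenvalues,
\begin{equation}\label{eig}
Cx^q=\lambda x,\qquad x\cdot x=1,\qquad x\in\CC^N,
\end{equation}
where $Cx^q$ is the contraction with $q$ copies of $x$ and the dot product is bilinear. An \emph{eigenline} is a complex line on which $Cx^q$ is proportional to $x$. A generic symmetric tensor has
$$D=\frac{q^N-1}{q-1}$$
eigenlines \cite{CS}. No tensor has more than $D$ isolated ones, since these survive perturbation. We write $\Xi(B)$ for the number of isolated eigenlines that carry an eigenvalue in $B\subset\CC$.

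The spectrum is symmetric under $\lambda\to\bar\lambda$, and for even $q$ also under $\lambda\to-\lambda$. In the Gaussian case the largest real eigenvalue is $(E_0+o(1))\sqrt N$ \cite{ABC,subag}, with a constant that can be written as
\begin{equation}\label{E0}
E_0^2=\min_{S\ge q}\frac{(S+q)\ln S}{S-1}.
\end{equation}
Only this formula for $E_0$ is used below. Fix $E<E_0$ and define the regions
$$\cD_\R=[-E\sqrt N,E\sqrt N\,],\qquad \cD_\CC=\{\im\lambda\ge1\}.$$
For even $q$, both are to be intersected with $\{\re\lambda>0\}$.

\begin{theorem}\label{t1}
Let $C$ be Gaussian and $q\ge2$. Let $B_1,\dots,B_j$ be disjoint Borel sets, depending arbitrarily on $N$, all contained in $\cD_\R$ or all contained in $\cD_\CC$.

(i) If the means $\E\,\Xi(B_a)$ have finite limits, the counts $\Xi(B_a)$ converge in law to independent Poisson variables with those means.

(ii) If $\E\,\Xi(B_1)\to\infty$, then $\Xi(B_1)/\E\,\Xi(B_1)\to1$ in probability.
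\end{theorem}

To fix the unit of length in the complex plane, put $\gamma=(q-1)/2$ and
\begin{equation}\label{rho}
\Lambda_N=\sqrt{\frac q{q^2-1}}\Big(\frac N2\Big)^{\gamma/2},\qquad
\rho(z)=\frac1\pi\int_0^\infty s^\gamma e^{-s-|z|^2s^\gamma}ds .
\end{equation}
Let $D'=D$ for odd $q$ and $D'=2D$ for even $q$. The \emph{local spectrum at $z$} consists of the points $\sqrt{D'\rho(z)}\,(\lambda/\Lambda_N-z)$, where $\lambda$ runs over the eigenvalues of the isolated eigenlines.

\begin{theorem}\label{t2}
Let $C$ be Gaussian and $q\ge2$. For each fixed $z$ off the real and imaginary axes, the local spectrum at $z$ converges to the Poisson process of unit intensity in $\CC$. Moreover, for $y>0$,
$$\mathbb P\Big(\max|\lambda|\le y\,\Lambda_N\big(\Gamma(1+1/\gamma)\,D/2\big)^{\gamma/2}\Big)\longrightarrow \exp(-y^{-2/\gamma}).$$
\end{theorem}

\begin{theorem}\label{t3}
There is an absolute constant $q_0$ with the following property. Let $q\ge q_0$, and let the $\eta_I$ in (\ref{ens}) have any fixed sub-Gaussian law. Let $z$ be independent of $C$ and uniform in a fixed closed disc that avoids the real and imaginary axes. Then the local spectrum at $z$ converges to the Poisson process of unit intensity.
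\end{theorem}

It is convenient to work with
$$T=\sqrt{p/q}\;C,\qquad g(x)=Tx^q,\qquad J(x)=qTx^{q-1}.$$
An \emph{eigenpair} $\xi=(x,\ell)$ satisfies $g(x)=\ell x$. Here $x$ has unit Hermitian norm, and its phase is fixed, up to a sign, by $\tau=x\cdot x\ge0$. Then
\begin{equation}\label{lam}
\lambda=\sqrt{q/p}\;\ell\,\tau^{-\gamma},\qquad \lambda/\Lambda_N=\sqrt{q-1}\;\ell\,s^{-\gamma/2},\qquad s=N\tau^2/2 .
\end{equation}
We set $\beta=1$ for real $x$ and $\beta=2$ otherwise. Let $A$ be the compression of $J(x)-\ell$ to the Hermitian complement of $x$, and let $\Delta=\det A$. For Gaussian $T$, the Kac--Rice formula \cite{AW} gives the intensity of ordered $k$-tuples of eigenpairs as
\begin{equation}\label{KR}
R(\xi_1,\dots,\xi_k)=\varphi(\xi_1,\dots,\xi_k)\;\E\Big[\prod_i|\Delta_i|^\beta\,\Big|\,\xi_1,\dots,\xi_k\Big].
\end{equation}
The conditioning is on $g(x_i)=\ell_ix_i$, and $\varphi$ is the joint density of the $g(x_i)$ at these values, assumed nondegenerate. The reference measure is the volume on real or complex projective space times Lebesgue measure in $\ell$. Nonnegative weights may be inserted in the expectation. In particular, almost surely no non-real eigenline has a real eigenvalue. We write $Z(\xi)=\E[|\Delta|^\beta|\xi]$.

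Call $\xi$ \emph{regular} if either $\beta=1$ and $|\lambda|\le E\sqrt N$, or $\beta=2$ and $1/L\le|\ell|^2+s\le L$. The constant $L$ will be sent to infinity after $N$. Positive constants $c,K$ may depend on $q,k,E,L$ and on the law of $\eta_I$. The letter $\nu$ denotes an \emph{absolute} exponent. All three may change from line to line, and $N$ is always large.

\section{Gaussian average at one eigenvector}

For a real subspace $V$, let $T_j$ be the part of $T$ with exactly $j$ indices in $V^\perp$. These parts are independent. Suppose that $V$ contains the span $V_x$ of $\re x$ and $\im x$. The components of $g(x)$ along $V$ and $V^\perp$ involve only $T_0$ and $T_1$, respectively. The block $H$ of $J(x)$ on $V^\perp$ involves only $T_2$. It is a symmetric $n\times n$ matrix, $n=N-\dim V$, with independent centered Gaussian entries and
$$\E|H_{ij}|^2=1+\delta_{ij},\qquad \E H_{ij}^2=\sigma(1+\delta_{ij}),\qquad\sigma=\tau^{q-1}.$$

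\subsection{Determinants}

Define $\He_i$ by $\sum_i\He_i\,u^i/i!=e^{\ell u-\sigma u^2/2}$, and put $h_i=\He_i/\sqrt{i!}$. A principal minor of $\ell-H$ of size $i$ has mean $\He_i$, and the other minors have mean zero. The expansion in Wick products is therefore
\begin{equation}\label{wick}
\det(\ell-H)=\sum_{U\subset\{1,\dots,n\}}(-1)^{|U|}\,\He_{n-|U|}\,:\!\det H_{UU}\!:\;.
\end{equation}
Inner products of Wick products only pair $H$ with $\bar H$, so they can be computed at $\sigma=0$. There, different $U$ give orthogonal terms, and $\E|\det H_{UU}|^2=\sum_{\pi}2^{\text{cycles}(\pi)}=(|U|+1)!$, the sum being over permutations of $U$. With Mehler's formula this yields, for $\sigma<1$ in the last step,
\begin{equation}\label{second}
\E|\det(H-\ell)|^2=n!\sum_{i\le n}(n+1-i)|h_i|^2\le\frac{(n+1)!\,e^{Q_0}}{\sqrt{1-\sigma^2}},\qquad
Q_0=\frac{(\re\ell)^2}{1+\sigma}+\frac{(\im\ell)^2}{1-\sigma}.
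\end{equation}
Let $P=\adj(H-\ell)$. If $\ell$ is bounded and $\sigma\to0$, Mehler's formula gives $\sum|h_i|^2=e^{|\ell|^2}+o(1)$ and $\sum2^i|h_i|^2=O(1)$. Applying (\ref{wick}) also to the diagonal cofactors, we find
\begin{equation}\label{cof}
\begin{aligned}
&\E|\det(H-\ell)|^2\sim(n+1)!\,e^{|\ell|^2},&&\E|P_{11}|^2\sim n!\,e^{|\ell|^2},\\
&\E\,\bar P_{11}\det(H-\ell)=O(n!),&&\E\,\bar P_{11}P_{22}=O((n-1)!).
\end{aligned}
\end{equation}

Next we show that, for regular $\xi$,
\begin{equation}\label{RH}
\|\det(H-\ell)\|_{L^{2\beta}}\le N^\nu\,\|\det(H-\ell)\|_{L^\beta}.
\end{equation}
For $\beta=1$, the Christoffel--Darboux formula reads $\sum_{i<n}h_i^2=n(h_n^2+h_{n-1}^2)-\ell\sqrt n\,h_nh_{n-1}$. On the other hand, $\E|\det(H-\ell)|$ is at least $|\He_n|$. It is also at least $c|\He_{n-1}|$, as one sees by integrating over $H_{11}$ first. Now (\ref{RH}) follows from the identity in (\ref{second}).

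For $\beta=2$, allow $\sigma$ to be complex and write $\ell=\zeta+\bar\zeta\sigma$ with $\zeta$ fixed and bounded. The Wick coefficients of $\det(H-\ell)^2$ are polynomials in $\sigma$, so $\E|\det(H-\ell)|^4$ is subharmonic in $\sigma$. On $|\sigma|=1$, the matrix $H_0=H/\sqrt\sigma$ is real and $\ell_0=\ell/\sqrt\sigma$ is real and bounded. There the orthogonal--symplectic duality \cite{BH,desrosiers} gives
$$\E\det(\ell_0-H_0)^4=\mathrm{const}\int_{\R^4}\prod_a(\ell_0+iy_a)^ne^{-y_a^2/2}\prod_{a<b}(y_a-y_b)^4\,dy\le N^\nu(n!)^2,$$
with a constant independent of $n$. The maximum principle and (\ref{cof}) prove (\ref{RH}).

Finally, consider a minor of $H-\ell$ with boundedly many rows and columns deleted. By the Cayley identity for symmetric matrices \cite{CSS}, it is a constant coefficient derivative of the determinant. The determinant is at most quadratic in each independent entry, and the real part of that entry has variance at least $1/2$. Hence, for $r\ge1$,
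\begin{equation}\label{minor}
\|\text{minor}\|_{L^r}\le K\|\det(H-\ell)\|_{L^r}.
\end{equation}

\subsection{The mean density of complex eigenvalues}

We shall twice need the covariance matrix
$$M_\varrho=\begin{pmatrix}1+\varrho r^2&r(1+\varrho)\\ r(1+\varrho)&\big(1+qr^2+\varrho(q+r^2)\big)/p\end{pmatrix}.$$
With $S=(1-\varrho^2r^2)/(1-r^2)$, its determinant is $(1-r^2)^2(S+q\varrho)/p$. Direct inversion gives
\begin{align}
(r,1)\,M_\varrho^{-1}(r,1)^{\mathsf T}&=\frac1{1+\varrho}\Big(1+\frac{q+\varrho}{S+q\varrho}\Big),\label{M1}\\
(1,r)\,M_\varrho^{-1}(1,r)^{\mathsf T}&=1-\chi(\varrho),\qquad \chi(\varrho)=\frac{\varrho\,(S-1)}{(1+\varrho)(S+q\varrho)}.\label{M2}
\end{align}

Take $\beta=2$, $V=V_x$ and $n=N-2$. The pair $(x\cdot g,\bar x\cdot g)$ must equal $\ell(\tau,1)$. Its real and imaginary parts are independent, with covariances $\frac p{2q}M_{\pm\sigma}$ at $r=\tau$. Hence
$$\varphi(\xi)=\kappa_\tau\,(q/\pi)^N(1-\tau^{2q})^{-n/2}e^{-Q},$$
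where $\kappa_\tau\le K(1-\tau)^{-K}$ and $Q$ is a quadratic form in $\ell$. As $\tau\to0$, we have $\kappa_\tau\to1/p$ and $Q\to q|\ell|^2$. Since $S\le q$ in this case, (\ref{M1}) gives $Q\ge(\frac qp+\frac12)Q_0\ge\frac76Q_0$ for all $\tau$.

In suitable real coordinates $x=(\alpha_+,i\alpha_-,0,\dots)$ with $\alpha_\pm^2=(1\pm\tau)/2$. The unit vector $x'=(\alpha_-,-i\alpha_+,0,\dots)$ is Hermitian orthogonal to $x$. It satisfies $x\cdot x'=\sqrt{1-\tau^2}$ and $\bar x'=\sqrt{1-\tau^2}\,x-\tau x'$. Let $a=x'\cdot Jx'$, and let $b$ be the component of $Jx'$ along $V^\perp$. Using $Jx=q\ell x$, we obtain
\begin{equation}\label{Delta}
\Delta=\big((q-1-q\tau^2)\ell-\tau a\big)\det(H-\ell)+\tau\,b\cdot Pb .
\end{equation}
Given $\xi$, the variable $a$ has bounded variance and mean $O(\sqrt Q)$. The entries of $b$ are i.i.d.\ and centered, with variance at most 1 and tending to 1 as $\tau\to0$. By orthogonal invariance,
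$$\E_H|b\cdot Pb|^2=c_1|b\cdot b|^2+c_2\|b\|^4,\qquad c_1=\E\bar P_{11}P_{22},\quad c_1+c_2=\E|P_{11}|^2,$$
and $\E\,\bar P\det(H-\ell)$ is a multiple of the identity. For regular $\xi$, (\ref{cof}) now gives
\begin{equation}\label{EH}
\E_H|\Delta|^2=(N-1)!\,e^{|\ell|^2}\big((q-1)^2|\ell|^2+2s+o(1)\big),
\end{equation}
where the error tends to zero in $L^1$ with respect to $(a,b)$.

Complex projective space has volume $\pi^{N-1}/(N-1)!$, and under the normalized volume $\tau^2$ has density $\frac{N-1}2(1-\tau^2)^{(N-3)/2}$. In the regular range, the intensity of eigenpairs in the variables $(\ell,s)$ is therefore
\begin{equation}\label{int}
(1+o(1))\,\frac{q^N}{\pi p}\big((q-1)^2|\ell|^2+2s\big)\,e^{-(q-1)|\ell|^2-s}.
\end{equation}
The leading term integrates to $q^N/(q-1)\sim D$, as it should.

For arbitrary $(\ell,\tau)$, (\ref{second}) and (\ref{Delta}) give $Z\le K(N-1)!\,(1-\tau)^{-K}(1+Q+s)e^{Q_0}$. We also have $(1-\tau^2)/(1-\tau^{2q})\le1/(1+\tau^2)$. The intensity is thus at most
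\begin{equation}\label{dom}
Kq^N(1-\tau)^{-K}e^{-cs-cQ_0}\le K'q^Ne^{-c'(s+|\ell|^2)}.
\end{equation}
The second inequality holds if $\tau\le1/2$. It also holds if $|\im\lambda|\ge1$, because the term $(\im\ell)^2/(1-\sigma)$ in $Q_0$ then absorbs the singular prefactor.

Now fix $z=\lambda/\Lambda_N$, so that $(q-1)|\ell|^2=|z|^2s^\gamma$, and integrate over $s$. Let $s_1$ be the value of $s$ at which $|\ell|^2+s=1$. At $s=vs_1$, the quantity $|\ell|^2+s$ lies between $v$ and $v^\gamma$. Comparing (\ref{int}) with (\ref{dom}), we see that, \emph{uniformly on $\cD_\CC$, irregular eigenpairs carry at most a fraction $\epsilon_L$ of the intensity, where $\epsilon_L\to0$ as $L\to\infty$.} An integration by parts in $s$ then turns (\ref{int}) into
\begin{equation}\label{mean}
\E\,\Xi(B)=(1+o(1))\,D'\int_{B/\Lambda_N}\rho(z)\,d^2z,\qquad\text{uniformly in }B\subset\cD_\CC .
\end{equation}

\subsection{Insensitivity to a few rows}

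For $q=2$, the matrices $J(x)$ and $J(y)$ share the row $J(x)y=J(y)x$, even when $x$ and $y$ are orthogonal. The last part of the next statement shows that this is harmless.

\begin{lemma}\label{l1}
Condition on a regular $\xi$, and let $V\supset V_x$ have bounded dimension. Put $f=|\Delta|^\beta/Z$. The following hold uniformly in $\xi$ and $V$.

(a) Both $f$ and $\|\adj A\|^\beta/Z$ have $L^2$ norm at most $N^\nu$. (Here and below, $\|\adj A\|$ and $\|A^{-1}\|$ are Frobenius norms.)

(b) $\E[f^2|T_0,T_1]\le(N+\|T_0\|+\|T_1\|)^K$.

(c) $\E[f|T_0,T_1]\to1$ in $L^1$.
\end{lemma}

\begin{proof}
Let $H$ be the block on $V_x^\perp$. We have $Z\ge c\,\E|\det(H-\ell)|^\beta$, trivially if $\beta=1$ and by (\ref{EH}) if $\beta=2$. Parts (a) and (b) follow by Laplace expansion from (\ref{RH}) and (\ref{minor}).

For (c), choose a real orthonormal basis of $V_x^\perp$ that begins with a basis of $V\cap V_x^\perp$. Form $cN$ disjoint groups of basis vectors, all of the same size as this first group. Each entry of $H$ belongs to the rows of at most two groups. By (a), the law tilted by $f$ has relative entropy at most $\ln\E f^2=O(\ln N)$.

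Shearer's inequality for entropy relative to a product measure \cite{MT} says that the relative entropies of the marginals on these groups of rows add up to at most twice the total. For $\beta=2$, we apply it conditionally on $(a,b)$ and average. By permutation symmetry all groups contribute equally, so the first contributes $O(\ln N/N)$. Pinsker's inequality gives $\E[f|T_0,T_1]-\E_Hf\to0$ in $L^1$. Finally, $\E_Hf=1$ for $\beta=1$, and $\E_Hf\to1$ in $L^1$ by (\ref{EH}) for $\beta=2$.
\end{proof}

\section{The dominant configurations}

The \emph{overlap} of $x$ and $y$ is $\max(|x\cdot y|,|x\cdot\bar y|)$. Call a tuple of regular eigenpairs with the same $\beta$ \emph{admissible} if its largest pairwise overlap $r$ is at most $N^{-2/5}$. We shall show that admissible tuples factorize and that the others can be neglected.

\subsection{Factorization for nearly orthogonal eigenvectors}

\begin{lemma}\label{l2}
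For admissible tuples, put $\omega=r\sqrt N$. The ratio $R(\xi_1,\dots,\xi_k)/\prod R(\xi_i)$ is at most $K(1+\omega)^K$, and it tends to 1 uniformly for bounded $\omega$. If the weight $\|A_1^{-1}\|^\beta$ is inserted in the numerator, the upper bound holds with an extra factor $N^\nu$.
\end{lemma}

\begin{proof}
Let $V=\sum V_{x_i}$. The distinct vectors among the $x_i,\bar x_i$ form a basis $v_1,\dots,v_m$ of its complexification, orthonormal up to $O(N^{-2/5})$. Distinct symmetrized monomials in the $v_a$ are orthogonal to the same accuracy.

\emph{The densities.} Along each direction in $V^\perp$, different $g(x_i)$ have correlations $O(r^q)$. Together, these directions contribute a factor $1+O(Nr^{2q})$ to $\varphi(\xi_1,\dots,\xi_k)/\prod\varphi(\xi_i)$. Along $V$ the correlations are $o(1)$, and the exponent of the density is $-\frac q{2p}\|T_\xi\|^2$, where $T_\xi$ is the conditional mean of $T$. For $\beta=2$ this exponent is bounded, and additive up to $o(1)$. For $\beta=1$,
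\begin{equation}\label{cmean}
T_\xi=\sum\ell_i\,x_i^{\otimes p}+O(\sqrt N r^q),\qquad \|T_\xi\|^2=\sum\ell_i^2+O(Nr^3),
\end{equation}
where the second relation uses $\langle T_\xi,x_i^{\otimes p}\rangle=\ell_i$. Thus $\varphi$ factorizes up to $1+o(1)$.

\emph{The large blocks.} Condition on $T_0,T_1$. Then $f_i=|\Delta_i|^\beta/Z(\xi_i)$ depends only on the components of $T_2$ along the real and imaginary parts of $x_i^{\otimes(q-1)}$. After each of these $k$ Gaussian vectors is standardized, their joint covariance lies between $1-\varepsilon$ and $1+\varepsilon$, with $\varepsilon=O(N^{-2/5})$. In this situation the theorem of Chen, Dafnis and Paouris \cite{CDP} states that, for nonnegative functions,
\begin{equation}\label{CDP}
\prod\|f_i\|_{1-\varepsilon}\le\E\prod f_i\le\prod\|f_i\|_{1+\varepsilon}.
\end{equation}
Write $F_i=\|f_i\|_1$ and $F_i'=\|f_i\|_2$ for the conditional norms. By H\"older's inequality,
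\begin{equation}\label{sand}
\prod F_i\,(F_i'/F_i)^{-3\varepsilon}\le\E\Big[\prod f_i\,\Big|\,T_0,T_1\Big]\le\prod F_i\,(F_i'/F_i)^{3\varepsilon}.
\end{equation}
If we condition on $\xi_i$ alone, Lemma \ref{l1} gives $F_i\to1$ in $L^1$ and $\E F_i'\le N^\nu$. It remains to transfer these facts to the joint conditioning.

\emph{The remaining rows.} Given $\xi_i$ alone, parametrize $T_0x_i^{q-1}$ and $T_1x_i^{q-1}$ by independent standard Gaussian vectors $\mathbf a$ and $\mathbf b$, using orthonormal coordinates of $C$. They remain independent under the joint conditioning.

The vector $\mathbf b$ consists of $N-m$ independent blocks of bounded size. These involve the monomials $x_i^{q-1}v_a$ and their conjugates, none of which equals $x_j^q$ or $\bar x_j^q$ with $j\ne i$. The other conditions therefore leave each block centered, and change its covariance by $O(N^{-4/5})$. Since $N\cdot N^{-8/5}\to0$, the density of the new law of $\mathbf b$ with respect to the old one tends to 1 in $L^2$.

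The vector $\mathbf a$ has bounded dimension. Its new law is Gaussian, with bounded covariance and with mean $O(1+\omega)$. For $\beta=1$ this follows from (\ref{cmean}), and for $\beta=2$ from $T_\xi=O(1)$.

Both $F_i^{1/\beta}$ and $(F_i')^{1/\beta}$ are norms of polynomials of bounded degree in $(\mathbf a,\mathbf b)$. Put $\bar F_i(\mathbf b)=\E_{\mathbf a}F_i$, with the standard Gaussian law. By equivalence of norms on polynomials in $\mathbf a$, we have $F_i\le K(1+|\mathbf a|)^K\bar F_i$, and the same bound holds for the local Lipschitz constant in $\mathbf a$. All moments of $\bar F_i$ are bounded, by hypercontractivity. The same statements apply to $N^{-\nu}F_i'$.

Consequently $F_i\to1$ locally uniformly in $\mathbf a$, in probability with respect to $\mathbf b$. Under the joint conditioning, every fixed moment of $F_i$ and of $N^{-\nu}F_i'$ is at most $K(1+\omega)^K$, and $F_i\to1$ in probability if $\omega$ is bounded. As $\varepsilon\ln N\to0$, (\ref{sand}) proves the first two claims. For the last one, replace $f_1$ by $\|\adj A_1\|^\beta/Z(\xi_1)$, bound its factor in (\ref{CDP}) by its conditional $L^2$ norm, and transfer Lemma \ref{l1}(a) in the same way.
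\end{proof}

\subsection{Suppression of overlapping eigenvectors}

Append to an admissible $k$-tuple one further regular eigenpair, with the same $\beta$ and with vector $y$. We assume only that $y$ is at distance at least $\delta$ from each line $\CC v_a$, where $\delta$ is a fixed negative power of $N$.

Let $d_1$ be the distance from $y$ to the span of the $v_a$. For $\beta=2$, let $d_2\le d_1$ be the distance from $\bar y$ to the span of the $v_a$ and $y$. Let $\hat d_j$ be the corresponding distances for the $q$-th tensor powers of all these vectors. Put
$$\kappa=\prod_{j\le\beta}d_j^2/\hat d_j^2 .$$
The least singular value $d$ of the whole family of vectors satisfies $d\ge c\,d_\beta^2$, as the Gram determinant shows.

The span of the tensor powers lies in the tensor power of the span. Hence $\hat d_j^2\ge1-(1-d_j^2)^q\ge d_j^2(2-d_j^2)$.

There is also a product of two unit linear forms that vanishes at all $v_a$ and has modulus at least $c\delta^2$ at $y$. Indeed, either $d_1\ge c\delta$, or two coordinates of $y$ along the $v_a$ are at least $c\delta$ in modulus. This gives $\hat d_1\ge c\delta^2$. Similarly, a form vanishing on $V$ times a form vanishing at $y$ gives $\hat d_2\ge c\,d_1$. If $r_y$ is the largest overlap of $y$ with the $x_i$, we conclude that
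\begin{equation}\label{kappa}
\kappa\le\frac1{1+r_y^2},\qquad \kappa\le\frac{Kd}{\delta^4}.
\end{equation}
These bounds also dispose of the case $d=0$. In that case $g(y)$ retains at least $N-K$ more nondegenerate real components than $y$ has free parameters. By counting dimensions, such tuples almost surely do not occur.

\begin{lemma}\label{l3}
Restrict the parameters $(\ell,\tau)$ of each eigenpair to a regular set of total intensity $\mu$. For $\kappa_0\le1$, the expected number of $(k+1)$-tuples as above with $\kappa\le\kappa_0$ is at most $N^K\kappa_0^{cN}\mu^{k+1}$.
\end{lemma}

\begin{proof}
Decompose $T$ with respect to $V+V_y$. Monomials in our vectors are linearly independent, with least singular value at least $c\,d^K$. So the conditional mean of $T$ has norm at most $(N/d)^K$. Let $f_1,\dots,f_{k+1}$ be the normalized determinants.

If $r_y$ is below a small constant, apply (\ref{CDP}) to all $k+1$ factors, with exponent 2. Lemma \ref{l1}(b) gives $\E\prod f_i\le(N/d)^K$. Otherwise, split off $f_{k+1}$ by Cauchy--Schwarz and apply (\ref{CDP}) to the $f_i^2$ with $i\le k$. This produces the norms $\|f_i\|_{2+o(1)}$. Hypercontractivity gives $\|f_i\|_4\le K^N\|f_i\|_2$, so by interpolation these norms are at most $e^{o(N)}\|f_i\|_2$. In this second case $\kappa$ is bounded away from 1. In both cases, therefore,
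$$\E\prod f_i\le(N/d)^K\kappa^{-o(N)}.$$

At fixed $\tau$, the one-point intensity of $y$ is invariant under rotations. The projection of a uniformly rotated $y$ onto $V$ has density at most $(N/d)^K\prod d_j^N$. The conditional density of $g(y)$ given $\xi_1,\dots,\xi_k$, divided by its unconditional density, is at most $Kd^{-K}e^{N\mathcal X}\prod\hat d_j^{-N}$. Here $N\mathcal X$ is the gain in the Gaussian exponent. By (\ref{kappa}), the product of all these factors is at most
\begin{equation}\label{prod}
N^K\kappa^{N/2-o(N)}e^{N\mathcal X}.
\end{equation}
For $\beta=2$ the unconditional exponent is bounded, so $N\mathcal X\le K$ and we are done.

For $\beta=1$, let $u\sqrt N$ be the eigenvalue of $y$. Write $y=r\hat x+\sqrt{1-r^2}\,e$, with unit vectors $\hat x\in V$ and $e\perp V$. Let $w\ge c$ be the squared norm of the projection of $\hat x^{\otimes q}$ onto the span of the $x_i^{\otimes q}$. Given $\xi_1,\dots,\xi_k$, the coefficients $C(\hat x^{p-j}e^j)$ are independent, with the following laws.
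\begin{itemize}
\item For $j\ge2$, the law is unchanged.
\item For $j=1$, the mean is zero and the variance is multiplied by $1-w$.
\item For $j=0$, the variance is at most $1-w$, because the $C(x_i^q\hat x)$ are known. By (\ref{cmean}) and Cauchy--Schwarz, the mean is $u'\sqrt{wN}$ with $|u'|\le E+o(1)$.
\end{itemize}
We can only increase $\mathcal X$ by raising the last variance to $1-w$, and by retaining only the components of $g(y)$ in the plane of $\hat x$ and $e$. The resulting law on this plane is that of $C$, given that a second Gaussian tensor $C'$, with correlation $\sqrt w$ to $C$, has eigenvector $\hat x$ and eigenvalue $u'\sqrt N$. Before this conditioning, the two vectors
$$\tfrac1{\sqrt2}\big(C(y^p)\pm C'(\hat x^p),\ C(y^q\hat x)\pm C'(\hat x^qy)\big)$$
are independent. Their covariances are $M_{\pm\varrho}$, with $\varrho=\sqrt w\,r^{q-1}$ and $S=1/\kappa$. They are required to equal $\sqrt{N/2}\,(u\pm u')(1,r)$. Since $\chi(-\varrho)\le0$, (\ref{M2}) gives
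$$\mathcal X\le\tfrac14(u+u')^2\chi(\varrho)\le(E+o(1))^2\chi(\varrho).$$

We claim that $E_0^2\chi(\varrho)\le\frac12\ln S$. For fixed $S\ge q$, the function $\chi$ increases on $[0,1]$. So $\chi\le(S-1)/(2S+2q)$, and the claim follows from (\ref{E0}). For $S\le q$, use $(1+\varrho)(S+q\varrho)\ge4\varrho\sqrt{qS}$ and $E_0^2\le2q\ln q/(q-1)$, together with the fact that $\sqrt S\ln S/(S-1)$ decreases for $S>1$.

It follows that (\ref{prod}) is at most $N^K\kappa^{cN}$ for any $c<\frac12(1-E^2/E_0^2)$.
\end{proof}

\subsection{The Poisson limit}\label{sec:poisson}

By a standard net argument, the norm of $T$ as a multilinear form is at most $N$, except with probability $e^{-cN^2}$. There are at most $D^k$ tuples to count, so the exceptional event is negligible in all the moments below, and we discard it.

Call a regular eigenpair \emph{good} if $\|A^{-1}\|\le N^{\nu_1}$, where $\nu_1$ is a large absolute constant. In the affine chart around $x$, the eigenline equation has derivative $A$ and second derivative $O(N)$. Hence there is no other eigenline within $\delta=N^{-\nu_1-2}$ of a good one. Also, a good eigenline survives any perturbation of multilinear norm $h\le\delta^2$, and moves by at most $KN^{\nu_1}h$.

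\begin{proof}[Proof of Theorem \ref{t1}]
Take one set $B$, and let $\mu$ be the intensity of regular eigenpairs in it. We may assume that $\mu$ is bounded below. Let $X$ count the good eigenpairs in $B$, and let $X_k$ count their ordered admissible $k$-tuples. Under the normalized product of one-point intensities, the $x_i$ are independently and uniformly rotated, so $\omega$ has Gaussian tails. Lemma \ref{l2}, with Markov's inequality for $\|A_i^{-1}\|$, gives
\begin{equation}\label{mom}
\E X_k=(1+o(1))\mu^k .
\end{equation}
Let $Y_k$ count the pairs formed by such a $k$-tuple and a further good eigenpair in $B$ with $r_y>N^{-2/5}$. Two distinct eigenlines counted in $B$ are never conjugate to each other, so Lemma \ref{l3} applies. With (\ref{kappa}), it gives
\begin{equation}\label{conf}
\E Y_k\le N^Ke^{-cN^{1/5}}\mu^{k+1}.
\end{equation}
Since $X(X-1)=X_2+Y_1$, the variance of $X$ is at most $\mu+o(\mu^2)$.

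Now let $\mu$ converge. With probability tending to 1 we have $Y_1=0$, and then $X_k=X(X-1)\cdots(X-k+1)$. Furthermore,
$$X_k^{1+1/k}\le X_kX=kX_k+X_{k+1}+Y_k,$$
so $X_k$ is uniformly integrable. Every subsequential limit of $X$ thus has factorial moments $\mu^k$, and is Poisson. For several disjoint sets, the same argument applies to mixed factorial moments, with uniform integrability supplied by the union of the sets.

Finally, $0\le\E(\Xi(B)-X)\le(\epsilon_L+o(1))\,\E\,\Xi(B)$. Sending $L\to\infty$ proves both parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Theorem \ref{t1} and (\ref{mean}), the local spectrum has asymptotically Poisson counts, with the correct means, in disjoint rectangles. This gives the first claim.

For the second, note that $\int_{|z|>Y}\rho\sim\Gamma(1+1/\gamma)Y^{-2/\gamma}$ as $Y\to\infty$. The part of $\cD_\CC$ outside the stated radius therefore has mean count tending to $y^{-2/\gamma}$, and Theorem \ref{t1} applies. The strip $|\im\lambda|<1$ does not matter. Eigenpairs with $\tau\ge1/2$ have $|\lambda|\le KN$. By (\ref{dom}), the others contribute $o(1)$ to the mean count in the part of the strip outside that radius.
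\end{proof}

\section{Non-Gaussian components}

We now prove Theorem \ref{t3}. Let $G$ be an independent Gaussian tensor, and put $C_t=C+\sqrt t\,G$. We shall compare the Kac--Rice intensities of $C_t$ with the Gaussian ones, down to values of $t$ too small to affect the local spectrum.

In this section $\beta=2$, and we add the requirement $\|x\|_\infty\le N^{-1/2}\ln N$ to the definition of a regular eigenpair. By rotational invariance this does not affect (\ref{mom}). A \emph{configuration} is an admissible tuple, possibly with one further $\delta$-separated regular eigenpair appended. All vectors $x_i,\bar x_i$ of a configuration are now denoted by $v_a$. The constants in these definitions may be relaxed by factors of 2 without changing any estimate. We take $q$ large compared with all absolute exponents.

\subsection{Resonances}

Write $\odot$ for the symmetrized product. Let $\cK$ be the space of real tensors of the form $\sum y_a\odot v_a^{\otimes q}$, with vectors $y_a$. Let $\cS\supset\cK$ be the space of real tensors of the form $\sum y_a\odot v_a^{\otimes(q-1)}$, with symmetric matrices $y_a$. The vectors $g(x_i)$ are equivalent to the projection of the tensor onto $\cK$, and the matrices $J(x_i)$ to its projection onto $\cS$.

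In either representation of a tensor $Y$, we have $\|y_a\|\le N^\nu\|Y\|$. To see this, take a cubic form of norm at most $N^\nu$ that equals 1 at $v_a$ and vanishes at the other $v_b$. For the appended vector $y$, use the quadric constructed before (\ref{kappa}), times a linear form vanishing at $\bar y$. For a vector of the admissible part, use its dual linear form, times forms vanishing at $y$ and $\bar y$. The cube of this cubic, times a suitable form of degree $p-9$, has any prescribed 2-jet at $v_a$ and zero 2-jets at the other points. Pairing it with $Y$ gives the bound.

In particular, the $g(x_i)$ have a nondegenerate joint density. The coordinates $Y_I=\langle Y,e_I\rangle$ obey
\begin{equation}\label{deloc}
|Y_I|\le N^{-2q/5}\|Y\|,\qquad Y\in\cS .
\end{equation}

Put $\theta=N^{-\nu_2}$, where the absolute constant $\nu_2$ is much larger than $\nu_1$. A \emph{$\theta$-resonance of size $|\zeta|$} is a complex vector $\zeta$, with $|\zeta|\ge1/10$, such that at least $N/3$ coordinates of $\re\sum\zeta_ix_i$ lie within $\theta$ of integers. Write $\{u\}$ for the distance from $u$ to $\Z$.

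\begin{lemma}\label{l4}
Suppose that a configuration has no $\theta$-resonance of size at most $\cL$, where $\cL\ge1/20$. If $Y\in\cK$ and $N^{7/4}\le\|Y\|\le N^{1+q/4}\cL$, then $\sum_I\{Y_I\}^2\ge N^3$.
\end{lemma}

\begin{proof}
Assume the contrary, and put $\theta_1=\theta^2/(2N^2)$. All but $N^\nu$ multisets $I'$ of $q-1$ indices satisfy $\{Y_{ilI'}\}\le\theta_1$ for all distinct $i,l\notin I'$. We show that, for such $I'$, the nearest integer to each $Y_{ilI'}$ is zero.

Split the indices outside $I'$ in any way into two sets $B_0,B_1$ of size at least $N/3$. The block $\mathbf Y=(Y_{ilI'})_{i\in B_0,\,l\in B_1}$ has the form
$$\mathbf Y=X_0U_1^{\mathsf T}+U_0X_1^{\mathsf T},\qquad\|U_j\|\le N^{-2q/5}\|Y\|\le N^{-q/10}\cL .$$
Here $X_j$ has as its columns the vectors $\re x_i$ and $\im x_i$, restricted to $B_j$. Its operator norm is at most 2. Let $\mathbf n$ be the integer matrix nearest to $\mathbf Y$.

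Give the lattice $\Z^{B_0}$ the Euclidean norm $\big(\|m\|^2+(\cL/\theta)^2\|X_0^{\mathsf T}m\|^2\big)^{1/2}$. The dual norm of an integer vector $m'\ne0$ is
$$\min_\zeta\big(\|m'-X_0\zeta\|^2+(\theta/\cL)^2|\zeta|^2\big)^{1/2}\ge\theta .$$
To check this, treat separately $|\zeta|<1/10$, $1/10\le|\zeta|\le\cL$ and $|\zeta|>\cL$. By the transference theorem \cite{ban}, the last successive minimum of a lattice times the first minimum of its dual is at most the dimension. So $\R^{B_0}$ is spanned by integer vectors $m$ with $\|m\|\le N/\theta$ and $\|X_0^{\mathsf T}m\|\le N/\cL$.

For such $m$, put $\zeta=U_0^{\mathsf T}m$, so that $|\zeta|\le\cL$. The vector $\mathbf Y^{\mathsf T}m$ is within $\theta/2$ of both $X_1\zeta$ and the integer vector $\mathbf n^{\mathsf T}m$. As there is no resonance, $|\zeta|<1/10$, and hence $\mathbf n^{\mathsf T}m=0$. Thus $\mathbf n=0$.

We have shown that $|Y_I|=\{Y_I\}$ apart from $N^\nu$ coordinates, and apart from the $O(N^{q/2+1})$ coordinates with fewer than two unrepeated indices. By (\ref{deloc}), these exceptions carry $o(\|Y\|^2)$ of the squared norm. Then $\|Y\|^2\le2N^3$, a contradiction.
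\end{proof}

In the Gaussian ensemble, the expected number of configurations with a $3\theta$-resonance of size at most $q^N$ is bounded by
\begin{equation}\label{rare}
e^{-cN\ln N}.
\end{equation}
If the least singular value $d$ is at most $\sqrt\theta$, this follows from Lemma \ref{l3} and (\ref{kappa}). Otherwise, rotate the configuration at random. For fixed $\zeta$, the vector $\re\sum\zeta_ix_i$ is uniform on a sphere of radius at least $c\sqrt\theta$. The probability that $N/3$ given coordinates lie within $4\theta$ of integers is at most $(KN\theta)^{N/6}$. There are $e^{O(N)}$ choices of the coordinates and of $\zeta$ in a net, and there are $e^{O(N)}$ configurations. This proves (\ref{rare}).

\subsection{Comparison of intensities}

Let $R(t)$ be the intensity of a given configuration for $C_t$, with or without the weight $\|A_1^{-1}\|^2$. Let $R_G(t)$ be the same quantity when $C$ is Gaussian. Put $t_\cL=N^{-q/4}\cL^{-2}$.

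\begin{lemma}\label{l5}
Suppose that the configuration has no $\theta$-resonance of size at most $\cL$, where $1/20\le\cL\le q^N$. Then, for $t_\cL\le t\le1$,
$$|R(t)-R_G(t)|\le\frac1N\int_0^1R_G(t')\,dt'+e^{-cN^3}.$$
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $\cK$, and let $C_\xi\in\cK$ be the tensor with the prescribed eigenpairs. Let $W=\prod|\Delta_i|^2$, with $|\Delta_1|^2$ replaced by $\|\adj A_1\|^2$ in the weighted case. It is a nonnegative polynomial of degree $O(N)$ on $\cS$. The Kac--Rice formula in $G$, conditionally on $C$, gives
\begin{align}
R(t)&=c_\xi\,(2\pi/t)^{\dim\cK/2}\,\E\big[e^{-\|\Pi C-C_\xi\|^2/2t}\,W_t(C)\big]\label{real}\\
&=c_\xi\int_\cK e^{-t\|Y\|^2/2}\,\E\big[e^{i\langle Y,C-C_\xi\rangle}W_t(C)\big]\,dY,\label{fourier}
\end{align}
where $W_t(C)=\E_GW\big(C_\xi+(1-\Pi)C_t\big)$. This is a polynomial of degree $O(N)$ in $t$ and the $\eta_I$. Both $c_\xi$ and the sum of the moduli of its coefficients are at most $N^{KN}$.

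\emph{Replacement for $t\ge N^{-11}$.} Smoothly cap $\|\Pi C-C_\xi\|^2$ between the values $N^3$ and $2N^3$. This changes (\ref{real}) by at most $e^{-cN^3}$. Call the function under the expectation $\Psi(C)$.

A $j$-th directional derivative of $W_t$ inserts $t^{-j/2}$ times a Hermite polynomial into a one-dimensional Gaussian average of a nonnegative polynomial of degree $O(N)$. Gaussian quadrature evaluates this average exactly, with positive weights and with nodes of size $O(\sqrt N)$. So the derivative is at most $K(N/t)^{j/2}W_t$. By (\ref{deloc}), the projection of $e_I$ onto $\cS$ has norm at most $N^{-2q/5}$. Hence
$$|\partial^j\Psi/\partial\eta_I^j|\le h^j\,\Psi,\qquad j\le3,\qquad h=N^{13-2q/5}.$$
By Taylor's formula, replacing one $\eta_I$ by a normal variable multiplies $\E\Psi$ by $1+O(h^3)$. There are at most $N^p$ replacements, and $N^ph^3\le N^{-13}$ for large $q$. Therefore
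\begin{equation}\label{lind}
|R(t)-R_G(t)|\le N^{-12}R_G(t)+e^{-cN^3},\qquad N^{-11}\le t\le1 .
\end{equation}

\emph{Extrapolation.} Let $t\ge t_\cL$. The region $\|Y\|\ge N^{q/4}\cL$ contributes at most $e^{-cN^3}$ to (\ref{fourier}), because of the Gaussian factor. For $N^2\le\|Y\|\le N^{q/4}\cL$, expand $W_t$ into monomials. Each monomial involves $O(N)$ of the $\eta_I$. Every other $\eta_I$ contributes a factor
$$|\E e^{i\eta Y_I}|\le\exp\big(-c\,\E\{(\eta-\eta')Y_I/2\pi\}^2\big),$$
where $\eta'$ is an independent copy of $\eta$. With positive probability $c\le|\eta-\eta'|\le K$, so Lemma \ref{l4} bounds the product of these factors by $e^{-cN^3}$. The coefficients, the moments and the volume of the region cost only $e^{KN^2}$.

In the remaining region $\|Y\|\le N^2$, expand $e^{-t\|Y\|^2/2}$ to order $N^5$. We find that, on $[t_\cL,1]$, the function $R(t)$ is within $e^{-cN^3}$ of a polynomial of degree at most $2N^5$. The same holds for $R_G(t)$.

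For a polynomial $\Phi$ of this degree, Markov's inequality gives $\max|\Phi'|\le8N^{10}\max|\Phi|$ on $[0,1]$. It follows that
$$\max_{[0,1]}|\Phi|\le2\max_{[N^{-11},1]}|\Phi|,\qquad \max_{[0,1]}|\Phi|\le KN^{10}\int_0^1|\Phi| .$$
Apply the first bound to the approximant of $R-R_G$, using (\ref{lind}). Apply the second to the approximant of $R_G$.
\end{proof}

\subsection{Removing the Gaussian component}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $t_*=N^{-q/4}q^{-2N}$, which is $t_\cL$ at $\cL=q^N$. As in section \ref{sec:poisson}, we may assume that all multilinear norms are at most $N$.

\emph{There are no resonances.} Suppose that a configuration of good eigenpairs of $C_{t_*}$ has a $2\theta$-resonance of size at most $q^N$. Choose $\cL=2^j/20$, with $j\ge0$, so that the smallest such size lies in $(\cL,2\cL]$. Follow the eigenpairs from $C_{t_*}$ to $C_{t_\cL}$. Up to phases, the vectors move by at most $N^{\nu-q/8}/\cL$. The new configuration therefore has no $\theta$-resonance of size at most $\cL$, but it has a $3\theta$-resonance of size at most $q^N$.

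By Lemma \ref{l5} and (\ref{rare}), this has probability at most $e^{-cN\ln N}$. Here we use that for Gaussian $C$, the tensor $C_t$ is just a rescaled Gaussian tensor. There are $O(N)$ values of $\cL$. Since there are only $e^{O(N)}$ configurations of any fixed length, the resonant ones made of good eigenpairs contribute $o(1)$ to all the expectations below.

\emph{The good eigenvalues of $C_{t_*}$ are Poisson.} Fix $z$ and a rectangle in the coordinates of the local spectrum. Define $X$, $X_k$ and $Y_k$ for $C_{t_*}$ as in section \ref{sec:poisson}, and let $\mu$ be the Gaussian intensity. Apply Lemma \ref{l5}, with $\cL=q^N$, to the nonresonant configurations. The Gaussian means of the window are bounded for all $t'\in[0,1]$, so the error terms are $o(1)$.

The unweighted version, with Lemmas \ref{l2} and \ref{l3}, gives $\E X_k\le\mu^k+o(1)$ and $\E Y_k=o(1)$. The weighted version shows that the nonresonant admissible tuples with a member that is not good have expected number $o(1)$. Together with (\ref{rare}), this gives $\E X_k=\mu^k+o(1)$. The proof of Theorem \ref{t1} now applies unchanged, also to several disjoint rectangles. Thus the good eigenvalues of $C_{t_*}$ are asymptotically Poisson near $z$, with intensity between $1-\epsilon_L$ and 1.

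\emph{Return to $C$.} Apply the same comparison with $k=1$ and no window. By (\ref{int}), the expected number of good eigenlines of $C_{t_*}$ is at least $(1-\epsilon_L-o(1))D$. They continue to distinct isolated eigenlines of $C$. For bounded $\lambda/\Lambda_N$, the variable $s$ is bounded below in the regular range. So $\lambda/\Lambda_N$ moves by at most $N^Kq^{-N}$, which is negligible on the local scale $q^{-N/2}$.

Since $C$ has at most $D$ isolated eigenlines, the expected number of its remaining ones is at most $(\epsilon_L+o(1))D$. The window around the random point $z$ has area $O(1/D)$. It therefore contains one of their eigenvalues with probability $O(\epsilon_L)+o(1)$, with a constant independent of $L$. Sending $L\to\infty$ completes the proof.
\end{proof}

\section{Discussion}

We have found that, in the regions $\cD_\R$ and $\cD_\CC$, the eigenvalues of a large Gaussian tensor show no level repulsion on the scale of their spacing. The contrast with matrices is visible in the factor $\kappa$. For $q=1$ it is identically 1, while for $q\ge2$ it penalizes every overlap between eigenvectors. Neighboring eigenvalues then come from nearly orthogonal vectors, which probe almost independent parts of the tensor. Theorem \ref{t2} also shows that the $\sqrt N$ growth of the largest eigenvalue, discussed in \cite{evnin}, is a property of the real solutions of (\ref{eig}) only.

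Our results leave two questions open.
\begin{enumerate}
\item Does Theorem \ref{t3} hold for every $q\ge2$, at a fixed location, and for real eigenvalues? Large $q$ makes each component of the tensor individually negligible, and we have not tried to optimize $q_0$. The other two restrictions arise because we control the exceptional eigenvalues only through the total count $D$.
\item How many eigenvalues can be jointly Poisson? Theorem \ref{t1} treats any fixed number. Independence cannot persist indefinitely, since the whole spectrum is a function of $O(N^{q+1})$ parameters.
\end{enumerate}

\end{document}
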